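\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\raggedbottom
\title[Approximate controllability with a periodic delay]{Approximate
controllability of degenerate parabolic equations with a periodic delay:
irrational rotation versus mode locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a one-dimensional degenerate parabolic equation with a
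periodic time-varying delay. We ask whether a control located in a fixed
subinterval can bring the complete state, history included, close to any
target in large time. The potential depends on space only. The delayed
coefficient depends on time only, has the period of the delay, keeps one sign
and stays away from zero. The answer depends on the circle map induced by
$g(t)=t-\tau(t)$. If this map is conjugate to an irrational rotation, the
equation is approximately controllable, with no arithmetic condition. If it
has a hyperbolic attracting cycle, and the delay and its coefficient are
analytic, the states reachable from zero lie in a closed subspace of infinite
codimension. For $\tau(t)=h+\varepsilon\sin2\pi t$, with $0<2\pi\varepsilon<1$
fixed and an analytic delayed coefficient, this decides the question for all
but countably many $h>\varepsilon$, and the controllable values of $h$ form a
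nowhere dense set of positive measure. The same results hold for a Dirichlet
control at the nondegenerate endpoint.
\end{abstract}
\maketitle

\section{Introduction}
We study the retarded degenerate parabolic system
\begin{equation}\label{sys:internal}
\begin{cases}
y_t=(a(x)y_x)_x+b(x)y+c(t)y(t-\tau(t),x)+\one_\omega u
&\text{in }(0,\infty)\times(0,1),\\
y(t,0)=y(t,1)=0&\text{in the WD case},\\
(ay_x)(t,0)=y(t,1)=0&\text{in the SD case},\\
y(0,\cdot)=y_0&\text{in }(0,1),\\
y=\Theta&\text{on }(-\tau(0),0)\times(0,1),
\end{cases}
\end{equation}
and its counterpart with a boundary control,
\begin{equation}\label{sys:boundary}
\begin{cases}
y_t=(a(x)y_x)_x+b(x)y+c(t)y(t-\tau(t),x)\quad\text{in }(0,\infty)\times(0,1),\\
y(t,0)=0\ \text{(WD)}\quad\text{or}\quad(ay_x)(t,0)=0\ \text{(SD)},\qquad
y(t,1)=v(t),\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{on }(-\tau(0),0)\times(0,1).
\end{cases}
\end{equation}
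The control region $\omega\Subset(0,1)$ is a nonempty open interval, the
controls $u,v$ are square integrable, and $b\in L^\infty(0,1)$. The
coefficient $a$ vanishes at $x=0$. It is either weakly (WD) or strongly (SD)
degenerate in the sense of Section~\ref{sec:degeneracy}.

\begin{hypothesis}[Periodic delay]\label{hyp:delay}
The functions $\tau\in W^{1,\infty}(\R)$ and $c\in L^\infty(\R)$ have period
$1$, the function $c$ has constant sign, and almost everywhere
\[
0<\tau_*\le\tau\le\tau^*,\qquad 1-\tau'\ge\delta_\tau>0,\qquad |c|\ge c_*>0 .
\]
We put $g(t)=t-\tau(t)$ and $\eta=g^{-1}$. Both maps are increasing and
Lipschitz.
\end{hypothesis}

The evolution after an integer time $n$ is determined by the \emph{complete
state}
\[
Y(n)=\bigl(y(n),\,y(n+\cdot)|_{(-\tau(0),0)}\bigr)\in
M:=L^2(0,1)\times L^2((-\tau(0),0)\times(0,1)).
\]

\begin{definition}[Approximate controllability]\label{def:ac}
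A system is approximately controllable if, for every initial state
$Y_0=(y_0,\Theta)\in M$ and every $Y_1\in M$, the infimum of
$\|Y(n)-Y_1\|_M$ over all controls tends to zero as $n\to\infty$. We denote
by $\mathcal R_n$ the space of states $Y(n)$ of \eqref{sys:internal} reachable
from $Y_0=0$, and set $\mathcal R=\bigcup_n\mathcal R_n$.
\end{definition}

Ammar-Khodja, Bouzidi, Dupaix and Maniar \cite{AKBDM} obtained $y(T)=0$ by a
localized control for uniformly parabolic equations with a constant delay.
Ait Benhassi, Fadili and Maniar \cite{AFM}, whose paper is our starting point,
did so for degenerate equations with a time-varying delay. Both results
require the delayed coefficient to decay very fast outside $\omega$ as
$t\to T$, and both concern only the first component of the state. Terminal
conditions on the history are studied in \cite{JG} with the help of moving
control regions.

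With a fixed region and a coefficient that does not decay, little can be done
to the complete state in a given time. If $Y(n)=0$ in \eqref{sys:internal},
then reading the equation backward shows that $\Theta=0$ outside $\omega$.
For smooth $\tau$ and $c$, no single space $\mathcal R_n$ is even dense
(Remark~\ref{rem:finite}). What remains is the density of $\mathcal R$. For
autonomous retarded systems this is a classical question, treated through the
eigenfunctions of the generator \cite{NY,CZ}. We know of no earlier answer for
a parabolic equation with a localized control and a time-varying delay.

Since $g(t+1)=g(t)+1$, the delay map induces a homeomorphism of
$\R/\mathbb Z$, with rotation number
\[
\rho=\lim_{n\to\infty}\frac{t-g^n(t)}{n}.
\]
We call $g$ \emph{minimal} if this homeomorphism is topologically conjugate to
an irrational rotation. By Denjoy's theorem \cite[Section~12.1]{KH}, for
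$\tau\in C^2$ this holds exactly when $\rho\notin\mathbb Q$. We say that $g$
has an \emph{attracting cycle} if $g^m(t)-t\in\mathbb Z$ and $(g^m)'(t)<1$ for
some $t\in\R$ and $m\ge1$. In that case $\rho$ is rational, and one speaks of
mode locking.

These notions are known to matter for uncontrolled delay equations.
Mallet-Paret and Nussbaum \cite{MPN} related them to the analyticity of
solutions, and M\"uller, Otto and Radons \cite{MOR} to the scaling of the
Lyapunov spectrum. They play no role in \cite{AFM}, where the estimates are
uniform over all delays with given $\tau_*,\tau^*,\delta_\tau$. Our main
results show that they govern the control of the complete state.

\begin{theorem}[Minimal delay maps]\label{thm:positive}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}, and
Hypothesis~\ref{hyp:delay}. If $g$ is minimal, then \eqref{sys:internal} is
approximately controllable.
\end{theorem}

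\begin{theorem}[Mode-locked delay maps]\label{thm:negative}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}, and
Hypothesis~\ref{hyp:delay}. Suppose that $\tau$ and $c$ are real analytic and
that $g$ has an attracting cycle. Then, for every nonempty open interval
$B\Subset(0,1)\setminus\overline\omega$, there is a nonzero element of $M$,
supported in $\{x\in B\}$, that is orthogonal to $\mathcal R$. Hence
$\overline{\mathcal R}$ has infinite codimension, and \eqref{sys:internal} is
not approximately controllable. Moreover, for every initial state,
$\operatorname{dist}(Y(n),\mathcal R)\to0$ uniformly over all controls.
\end{theorem}

\begin{theorem}[Boundary control]\label{thm:boundary}
Consider the finite-energy solutions of \eqref{sys:boundary}, defined in
Section~\ref{sec:boundary}. Under the assumptions of
Theorem~\ref{thm:positive}, this system is approximately controllable. Under
those of Theorem~\ref{thm:negative}, its states $Y(n)$ reachable from zero lie
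in a closed subspace of $M$ of infinite codimension, independent of $n$.
\end{theorem}

The model delay of \cite{AFM} is sinusoidal. Its delay map is Arnold's circle
map, and the two behaviors are interlaced in the parameter space.

\begin{corollary}[Sinusoidal delay]\label{cor:sine}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}. Let $c$ be real analytic,
$1$-periodic and nowhere zero. Fix $\varepsilon$ with $0<2\pi\varepsilon<1$,
and let $\tau(t)=h+\varepsilon\sin2\pi t$ with $h>\varepsilon$. For all but
countably many $h$, each of the systems \eqref{sys:internal} and
\eqref{sys:boundary} is approximately controllable if and only if $\rho$ is
irrational. The values of $h$ for which it is approximately controllable form
a nowhere dense set of positive Lebesgue measure.
\end{corollary}
\begin{proof}
The irrational case follows from Denjoy's theorem and
Theorems~\ref{thm:positive} and~\ref{thm:boundary}. Given a fraction $j/m$,
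put $F(t,h)=g^m(t)-t+j$ for $(t,h)\in\R^2$. Since $F_h\le-1$, the zero set of
$F$ is the graph $h=H(t)$ of a periodic analytic function, and $\rho=j/m$
exactly when $h\in H(\R)$. The function $H$ has finitely many critical values.
For any other $h\in H(\R)$, the zeros of the periodic function $F(\cdot,h)$
are simple, so $F_t<0$ at one of them. This is an attracting cycle, and the
first assertion follows.

If $H$ were constant, then $g^m$ would be a translation for that value of $h$.
The entire function $g$ would be injective, hence affine, which it is not. So
each rational value of $\rho$ is taken on an interval of positive length. Also,
$\rho$ is continuous and monotone in $h$ and takes each irrational value once
\cite[Section~11.1]{KH}. Every open interval of parameters therefore contains
an open interval on which $g$ has an attracting cycle. Finally,
$\{h>\varepsilon:\rho\notin\mathbb Q\}$ has positive measure by a theorem of
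Herman \cite{Herman}, valid for any $C^1$ path of smooth circle
diffeomorphisms along which $\rho$ is not constant.
\end{proof}

\begin{remark}[A small modulation destroys controllability]
Let $c$ be a nonzero constant. For $\tau\equiv1$ the system is autonomous. We
may assign it an irrational period and rescale time, so it is approximately
controllable from any $\omega$. For $\tau(t)=1+\varepsilon\sin2\pi t$ we have
$g(0)=-1$ and $g'(0)=1-2\pi\varepsilon$. Controllability is then lost for
arbitrarily small $\varepsilon>0$, however large $\omega\Subset(0,1)$ is.
\end{remark}

The proofs concern adjoint solutions that vanish on $\omega$. Their Fourier
coefficients solve scalar delay equations and are \emph{small}, that is, they
decay faster than every exponential; see \cite{HVL} for small solutions of
equations with a constant delay. A minimal delay cannot in general be made
constant by a regular change of time, since the conjugacy may be singular
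\cite[Chapter~12]{KH}. We show instead that all small solutions vanish along
one common orbit of the delay map, and that this is impossible for a nonzero
small solution when orbits are dense. We use the count of sign changes
developed by Mallet-Paret, Cao, and Mallet-Paret and Sell \cite{MP,Cao,MPS},
and the Hobby--Rice theorem \cite{HR}. The comparison argument is modeled on
the link between density and zeros of extremal functions in Markov systems
\cite[Chapter~4]{BE}.

For Theorem~\ref{thm:negative}, one scalar small solution is not enough,
because infinitely many modes must cancel on $\omega$. We construct scalar
solutions that are entire functions of order zero of the spectral parameter,
and substitute the diffusion operator for that parameter. The construction
recalls Stieltjes' functions with vanishing moments, and the substitution
resembles the series used in the flatness method \cite{MRR}. A related scalar
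incompleteness result, for a Volterra operator composed with a power map, is
due to Domanov \cite{Dom}.

Section~\ref{sec:degeneracy} collects what we need about the diffusion
operator. Section~\ref{sec:distributed} contains the duality argument, the
scalar analysis, and the proofs of Theorems~\ref{thm:positive}
and~\ref{thm:negative}. Theorem~\ref{thm:boundary} is proved in
Section~\ref{sec:boundary}, and the last section lists the cases left open.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real
space $L^2(0,1)$. The value of $C>0$ varies between formulas, and
$f\asymp f'$ means $f/C\le f'\le Cf$. Powers of maps of the time axis denote
iterates.

\section{Degeneracy hypotheses and notation}\label{sec:degeneracy}
The two regimes are those of \cite{ACF,AFM}. The additional monotonicity
condition imposed there in the strongly degenerate case is not needed.

\begin{hypothesis}[Weak degeneracy (WD)]\label{hyp:WD}
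The function $a\in C([0,1])\cap C^1((0,1])$ vanishes at $0$, is positive
elsewhere, and satisfies $xa'\le K_aa$ with $0\le K_a<1$.
\end{hypothesis}

\begin{hypothesis}[Strong degeneracy (SD)]\label{hyp:SD}
The function $a\in C^1([0,1])$ vanishes at $0$, is positive elsewhere, and
satisfies $xa'\le K_aa$ with $1\le K_a<2$.
\end{hypothesis}

Let $H^1_a$ consist of the $f\in L^2(0,1)\cap AC_{\rm loc}((0,1])$ with
$\sqrt af_x\in L^2(0,1)$ and $f(1)=0$, and also $f(0)=0$ in the WD case. The
closed form $\int_0^1(af_x^2-bf^2)\,dx$ on $H_a^1$ defines the self-adjoint
operator
\[
\A f=-(af_x)_x-bf
\]
with the boundary conditions of \eqref{sys:internal}. This operator does not
enlarge supports.

We shall use standard Gevrey cutoffs. For each $\vartheta\in(0,1)$ there is a
function $\zeta\in C_c^\infty(-1,1)$ such that
\begin{equation}\label{eq:cutoff}
0\le\zeta\le1,\qquad \zeta=1\ \text{on }[-\vartheta,\vartheta],\qquad
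|\zeta^{(i)}|\le(Ci)^{2i}\quad(i\ge1).
\end{equation}

\begin{lemma}[The diffusion operator]\label{lem:operator}\leavevmode
\begin{itemize}
\item[(a)] The operator $\A$ has an orthonormal basis of eigenfunctions $e_n$,
with eigenvalues $\mu_1\le\mu_2\le\cdots\to\infty$.
\item[(b)] The $e_n$ are linearly independent on every nonempty open interval.
\item[(c)] Let $\A_0=\A-\mu_1$, and let $B\Subset(0,1)$ be a nonempty open
interval. There is $\chi\in\bigcap_jD(\A^j)$, supported in $B$, such that
$\langle\chi,e_1\rangle\ne0$ and $\|\A_0^j\chi\|\le(Cj)^{4j}$ for $j\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Either hypothesis gives $a(x)\ge a(1)x^{K_a}$, so $x\mapsto\int_x^1a^{-1}$
is integrable. For $f\in H_a^1$ we have
$|f(x)|^2\le\|\sqrt af_x\|^2\int_x^1a^{-1}$. The Arzel\`a--Ascoli theorem on
compact subsets of $(0,1]$ and dominated convergence show that $H_a^1$ is
compactly embedded in $L^2(0,1)$.

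(b) Suppose that a finite combination of the $e_n$ vanishes on an interval.
Applying polynomials in $\A$, we see that its component in each eigenspace
vanishes there. Each component is then zero, by uniqueness for ordinary
differential equations.

(c) Take $\chi_0=\one_{B'}e_1$ with an open interval $B'\Subset B$, and set
\[
\chi=\int_\R\zeta(s/s_0)\cos\bigl(s\sqrt{\A_0}\bigr)\chi_0\,ds .
\]
Solutions of $f_{ss}+\A_0f=0$ propagate with speed at most
$\|a\|_\infty^{1/2}$, so $\chi$ is supported in $B$ if $s_0>0$ is small. We
have $\langle\chi,e_1\rangle=s_0\|\chi_0\|^2\int\zeta>0$. Integration by parts
turns $\A_0^j$ into $2j$ derivatives of the cutoff, and \eqref{eq:cutoff}
gives the bound.
\end{proof}

We write $\Pi_N$ for the orthogonal projection onto the span of
$e_1,\dots,e_N$.

\section{Distributed control}\label{sec:distributed}
\subsection{Well-posedness and decay}
On an interval of length $\tau_*$, the delayed term is a known square
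integrable source. The method of steps \cite[Proposition~3.1]{AFM} thus gives
a unique solution of \eqref{sys:internal} in
$C([0,T];L^2(0,1))\cap L^2(0,T;H^1_a)\cap H^1(0,T;(H_a^1)')$ for every $T$.

\begin{lemma}\label{lem:decay}\leavevmode
\begin{itemize}
\item[(a)] For every $\Lambda>0$ there is $N$ such that
$\|(1-\Pi_N)y(t)\|=O(e^{-\Lambda t})$ for every solution of
\eqref{sys:internal} whose control vanishes for large $t$.
\item[(b)] For every $Y_0\in M$ there is a control $u_0$ for which
$Y(n)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $N$ with $\mu_{N+1}\ge\Lambda+2\|c\|_\infty e^{\Lambda\tau^*}$, and
$t_1\ge\tau^*$ such that $u=0$ after $t_1$. By Duhamel's formula,
$m(t)=e^{\Lambda t}\|(1-\Pi_N)y(t)\|$ satisfies
$m(t)\le m(t_1)+\frac12\max_{[0,t]}m$ for $t\ge t_1$. Hence $m$ is bounded.

(b) Take $N$ from (a) with $\Lambda=1$. By Lemma~\ref{lem:operator}(b), the
matrix $(\int_\omega e_ie_j)_{i,j\le N}$ is invertible, so
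$\Pi_N(\one_\omega u)$ can be prescribed freely. Choose it so that
$\Pi_Ny(t)=(1-t)_+\Pi_Ny_0$ for $t\ge0$. The control can be taken to vanish
for $t>1+\tau^*$, and (a) applies.
\end{proof}

\subsection{Adjoint formulation and density criterion}
We write the advanced adjoint equation of \cite{AFM} in reversed time. Set
\[
\gamma(t)=-\eta(-t),\qquad\phi(t)=\gamma^{-1}(t)=-g(-t),\qquad
d(t)=c(\eta(-t))\,\eta'(-t),
\]
and consider
\begin{equation}\label{eq:adjoint}
w'(t)+\A w(t)=d(t)\,w(\gamma(t)),\qquad t>0 .
\end{equation}
The data are $w(0)\in L^2(0,1)$ and a square integrable history on
$(\gamma(0),0)$. The delay $t-\gamma(t)$ takes values in $[\tau_*,\tau^*]$.
Together with $d$, it satisfies Hypothesis~\ref{hyp:delay}, so the preceding
subsection applies to \eqref{eq:adjoint}. Define
\[
Z_w=(w(0),H_w),\qquad H_w(s)=d(-s)\,w(\gamma(-s))\quad(-\tau(0)<s<0).
\]
The map from the data of $w$ to $Z_w$ is an isomorphism onto $M$.

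\begin{proposition}[Density criterion]\label{prop:duality}
One has $Z_w\perp\mathcal R_n$ if and only if $w=0$ on $(0,n)\times\omega$. If
$Z_w\perp\mathcal R$, then $\|w(t)\|=O(e^{-\Lambda t})$ for every $\Lambda>0$.
\end{proposition}
\begin{proof}
By periodicity we may start from the zero state at time $-n$, with $y=0$ at
earlier times, and read the final state at time $0$. Put $W(t)=w(-t)$ and
$q(t)=c(\eta(t))\eta'(t)W(\eta(t))$, so that $q=H_w$ on $(g(0),0)$. On
$(-n,0)$,
\[
\frac d{dt}\langle y,W\rangle
=c\,\langle y\circ g,W\rangle-\langle y,q\rangle+\langle\one_\omega u,W\rangle .
\]
The substitution $s=g(t)$ turns the integral of the first term on the right
into $\int_{g(-n)}^{g(0)}\langle y,q\rangle\,ds$. Therefore
\[
\langle y(0),w(0)\rangle+\int_{g(0)}^0\langle y,H_w\rangle\,ds
=\int_{-n}^0\int_\omega uW\,dx\,dt,
\]
which proves the first claim. If $w=0$ on $(0,\infty)\times\omega$, then
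Lemma~\ref{lem:operator}(b) gives
\[
\|\Pi_Nw(t)\|\le C_N\|\Pi_Nw(t)\|_{L^2(\omega)}\le C_N\|(1-\Pi_N)w(t)\|,
\]
and Lemma~\ref{lem:decay}(a) yields the decay.
\end{proof}

For $\mu\in\R$ we put $p_\mu(t)=d(t)e^{\mu(t-\gamma(t))}$. This function is
$1$-periodic and of constant sign, and $|p_\mu|$ is bounded above and away
from zero.

\subsection{Sign changes of scalar solutions}
In this subsection and the next, we consider real solutions of
\begin{equation}\label{eq:scalar}
z'(t)=p(t)\,z(\gamma(t)),\qquad t>0,
\end{equation}
where $p$ is measurable and of constant sign, and $|p|$ is bounded above and
away from zero. Let $T_k=\phi^k(0)$ and $I_k=[T_{k-1},T_k]$. We call the
intervals $I_k$ \emph{windows}; their lengths lie in $[\tau_*,\tau^*]$. A
solution is determined by $z(0)$ and by a bounded history on
$I_0\setminus\{0\}$, and it is locally Lipschitz on $[0,\infty)$. With
$\|z\|_k=\sup_{I_k}|z|$, the equation gives $\|z\|_{k+1}\le C\|z\|_k$.

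Let $S(z,J)$ be the number of sign changes of $z$ on an interval
$J\subset[0,\infty)$. It is the supremum of the integers $m\ge0$ for which
there are $t_0<\dots<t_m$ in $J$ with $z(t_{i-1})z(t_i)<0$ for $1\le i\le m$.
If $J$ is cut into $l$ intervals, then $S(z,J)$ exceeds the sum of their
counts by at most $l-1$. Rolle's argument gives $S(z,\phi(J))\le S(z,J)+1$.

Suppose that an interval $J\subset I_0$ is cut by $j$ points into open
intervals on each of which the history has constant sign. Then $z$ has at most
$j+1$ intervals of monotonicity on $\phi(J)$, and so
\begin{equation}\label{eq:rolle}
S(z,\phi^k(J))\le j+k,\qquad k\ge1 .
\end{equation}

The next two lemmas are versions, for a variable delay, of properties of the
discrete Lyapunov function of \cite{MP,Cao,MPS}.

\begin{lemma}[Monotonicity of the count]\label{lem:mono}
If $l\ge k\ge1$, then $S(z,I_l)\le S(z,I_k)+1$.
\end{lemma}
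\begin{proof}
Let $m\ge1$ satisfy $(-1)^m=-\sgn p$. It suffices to show that
$S(z,I_k)\ge m$ implies $S(z,I_{k-1})\ge m$ for $k\ge2$. Let $z$ alternate in
sign at $t_0<\dots<t_m$ in $I_k$. For $1\le i\le m$, the equation provides
$s_i\in(t_{i-1},t_i)$ with
\[
\sgn z(\gamma(s_i))=\sgn p\cdot\sgn z(t_i).
\]
If $z(T_{k-1})z(t_0)\le0$, there is also such a point
$s_0\in(T_{k-1},t_0)$, and $z$ alternates at
$\gamma(s_0),\dots,\gamma(s_m)$. Otherwise
$\sgn z(T_{k-1})=(-1)^m\sgn z(t_m)=-\sgn z(\gamma(s_m))$, and $z$ alternates
at $\gamma(s_1),\dots,\gamma(s_m),T_{k-1}$.
\end{proof}

\begin{lemma}[Few sign changes prevent fast decay]\label{lem:lower}
For every $n$ there are $K,C$ with the following property. If a solution
satisfies $S(z,I_k)\le n$ for all $k\ge1$, then $\|z\|_k\le C\|z\|_{k+1}$ for
all $k\ge K$.
\end{lemma}
\begin{proof}
All constants below are independent of $z$ and $k$. Put $m=2n+2$ and $K=m+3$.
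Fix $k\ge K$ and $\bar t\in I_k$, and let $J$ be the interval of length
$\tau_*$ centered at $\bar t$. It lies in two consecutive windows. On $J$
define $z_i=z\circ\gamma^i$ for $-2\le i\le m+1$. Each $z_i$ has at most
$2n+1$ sign changes. For $i\le m$ we have $z_i'=P_iz_{i+1}$, where
$P_i=(p\circ\gamma^i)(\gamma^i)'$ has constant sign and $|P_i|\asymp1$. With
$\delta=\|z\|_{k+1}$, we also have $|z_{-2}|\le C\delta$, because
$\phi^2(J)\subset I_{k+1}\cup I_{k+2}\cup I_{k+3}$.

Each half of $J$ contains an interval $J'$ of length at least $1/C$ on which
none of the $z_i$ changes sign. On $J'$, the functions $|z_i|$ with $i\le m$
are monotone. Suppose that $i<m$ and that $|z_i|\le C\delta$ on a subinterval
$J''$ of $J'$. Then $\int_{J''}|z_{i+1}|\le C\delta$, and by monotonicity
$|z_{i+1}|\le C\delta/|J''|$ on the middle third of $J''$. Iterating from
$i=-2$, we find $t_-<\bar t<t_+$ in $J$ with
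\[
|z_i(t_\pm)|\le C\delta,\qquad0\le i\le m .
\]

Let $h=|z(\bar t)|$, and suppose that $h>C_1\delta$ for a large constant $C_1$.
We claim that, for $0\le i\le m$, the function $z_i$ takes values of
alternating sign and of modulus at least $\kappa_ih$ at $i+1$ points of
$(t_-,t_+)$. Here $\kappa_0=1$ and $\kappa_{i+1}=\kappa_i/(2\tau_*C_2)$, where
$C_2$ bounds all the $|P_i|$. The claim holds for $i=0$. If it holds for $i$,
add the points $t_\pm$, at which $|z_i|\le\kappa_ih/2$. The $i+2$ successive
increments of $z_i$ alternate in sign and have modulus at least $\kappa_ih/2$.
The equation $z_i'=P_iz_{i+1}$ then gives the claim for $i+1$. Thus $z_m$ has
at least $2n+2$ sign changes, a contradiction. Hence $h\le C_1\delta$.
\end{proof}

\subsection{Common zeros of small solutions}
Let $\mathcal N$ be the vector space of solutions of \eqref{eq:scalar} that
are continuous on $[\gamma(0),\infty)$ and are $O(e^{-\Lambda t})$ for every
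$\Lambda$. Let $\mathcal P_n$ be the set of solutions $\psi$ with $\psi(0)=0$
whose history takes only the values $\pm1$ and has at most $n$ jumps.

\begin{lemma}[Comparison solutions]\label{lem:comparison}
Let $n,k_0\ge1$, and let $\mathcal F\subset\mathcal N$ be finite. There is
$\psi\in\mathcal P_n$ such that
\[
S(\psi+z,I_k)\ge n-1\qquad\text{for all }z\in\mathcal F,\ 1\le k\le k_0 .
\]
\end{lemma}
\begin{proof}
The Hobby--Rice theorem \cite{HR} states that, given $n$ real integrable
functions on an interval, some function with values $\pm1$ and at most $n$
jumps is orthogonal to all of them. When $\psi(0)=0$, the map from the history
to $\psi|_{I_N}$ is linear and bounded from $L^1(I_0)$ to $C(I_N)$. So, for
every $N\ge1$, there is $\psi_N\in\mathcal P_n$ that is orthogonal on $I_N$ to
all polynomials of degree less than $n$.

By \eqref{eq:rolle} and Lemma~\ref{lem:mono}, every element of $\mathcal P_n$
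has at most $n+2$ sign changes in each window $I_k$, $k\ge1$. Let $K,C$ be
given by Lemma~\ref{lem:lower} for $n+2$. No element of $\mathcal P_n$
vanishes on $I_K$, since the equation would force its history to vanish. These
histories form a compact subset of $L^1(I_0)$, so
$\|\psi\|_K\ge\kappa>0$ on $\mathcal P_n$. For $N>K$ it follows that
\[
\|\psi_N\|_N\ge\kappa C^{K-N},\qquad\|\psi_N\|_{N-1}\le C\|\psi_N\|_N .
\]

By the second bound, the functions $\psi_N/\|\psi_N\|_N$ are uniformly
Lipschitz on $I_N$. Transfer them affinely to $[0,1]$. A subsequence converges
uniformly to a nonzero function that is orthogonal to the polynomials of
degree less than $n$, and hence has at least $n$ sign changes. By the first
bound, $\|z\|_N/\|\psi_N\|_N\to0$ for $z\in\mathcal N$. For some $N\ge k_0$ we
therefore have $S(\psi_N+z,I_N)\ge n$ for all $z\in\mathcal F$.
Lemma~\ref{lem:mono} completes the proof.
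\end{proof}

The next statement does not require $p$ to be periodic or $g$ to be minimal.

\begin{proposition}[A common orbit of zeros]\label{prop:orbit}
There is $t_*\in I_0$ such that $z(\phi^k(t_*))=0$ for all $z\in\mathcal N$
and all $k\ge1$.
\end{proposition}
\begin{proof}
Suppose not. Then for each $t\in I_0$ there are $z\in\mathcal N$ and $k\ge1$
with $z(\phi^k(t))\ne0$. After scaling, $|z|<1$ on $I_0$. The elements of
$\bigcup_n\mathcal P_n$ have a common Lipschitz constant on $I_k$. So $t$ has
a neighborhood $J$ in $I_0$, which we take to be a closed interval, such that
the oscillation on $\phi^k(J)$ of every $\psi\in\bigcup_n\mathcal P_n$ is less
than $\min_{\phi^k(J)}|z|$. For each such $\psi$, at least one of
$\psi+z$ and $\psi-z$ has no zero on $\phi^k(J)$.

Cover $I_0$ by finitely many of these intervals $J_1,\dots,J_L$, with
associated $z_l$ and $k_l$. Given $n$, take $\psi\in\mathcal P_n$ from
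Lemma~\ref{lem:comparison}, with
$\mathcal F=\{0,\pm z_1,\dots,\pm z_L\}$ and $k_0=\max_lk_l$. Let $j_l$ be the
number of jumps of the history of $\psi$ in $J_l$.

The histories of $\psi\pm z_l$ and of $\psi$ have the same sign. The set
$I_0\setminus J_l$ consists of at most two intervals, which together contain
at most $n-j_l$ jumps. Apply \eqref{eq:rolle} to these intervals, and choose
the sign for which there is no zero on $\phi^{k_l}(J_l)$. This gives
\[
n-1\le S(\psi\pm z_l,I_{k_l})\le n-j_l+2k_l+2,
\]
so $j_l\le2k_l+3$. Applying \eqref{eq:rolle} to $\psi$ on all of $I_0$, we get
\[
n-1\le S(\psi,I_1)\le1+\sum_{l=1}^L(2k_l+3).
\]
The right-hand side does not depend on $n$, which is absurd.
\end{proof}

\begin{corollary}\label{cor:nosmall}
If $p$ is $1$-periodic and $g$ is minimal, then $\mathcal N=\{0\}$.
\end{corollary}
\begin{proof}
Suppose that $z\in\mathcal N$ is nonzero. By the equation, $z$ does not vanish
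identically on $(0,\infty)$, so it has no zero on some open interval
$J\subset(0,\infty)$. The circle map induced by $\gamma$ is also conjugate to
an irrational rotation. Hence $J$ contains two points $s_1<s_2$ of the form
$s=\gamma^i(t_*)+j$ with integers $i\ge0$ and $j$. Necessarily $j>0$, so
$z(\cdot+j)\in\mathcal N$. Since $\phi^k(s)=\phi^{k-i}(t_*)+j$,
Proposition~\ref{prop:orbit} gives
\[
z(\phi^k(s_1))=z(\phi^k(s_2))=0\qquad\text{for all large }k .
\]
Let $\nu_k$ be the number of zeros of $z$ in $\phi^k([s_1,s_2])$. Strictly
between two zeros of $z$ in $(0,\infty)$ there is a zero of $z\circ\gamma$.
Hence $\nu_k\ge\nu_{k+1}-1$, and since $\nu_0=0$, all the $\nu_k$ are finite.
For large $k$ the two endpoints are additional zeros, so
$\nu_k\ge\nu_{k+1}+1$. This is impossible for a sequence of nonnegative
integers.
\end{proof}

\subsection{Proof of distributed approximate controllability}
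\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $Z_w\perp\mathcal R$. For each $m$, the function
$z(t)=e^{\mu_mt}\langle w(t),e_m\rangle$ solves \eqref{eq:scalar} with
$p=p_{\mu_m}$. Fix an integer $j\ge\tau^*$. Proposition~\ref{prop:duality}
shows that $z(\cdot+j)\in\mathcal N$. By Corollary~\ref{cor:nosmall}, applied
to every $m$, we get $w=0$ on $(j,\infty)$. If $w=0$ on $(s,\infty)$ with
$s\ge0$, then \eqref{eq:adjoint} gives $w=0$ almost everywhere on
$(\gamma(s),\infty)$. After finitely many steps we obtain $Z_w=0$. Thus
$\mathcal R$ is dense.

Let $Y_0,Y_1\in M$, and let $Y^0(n)\to0$ be the states produced by the control
$u_0$ of Lemma~\ref{lem:decay}(b). The set of states reachable from $Y_0$ at
time $n$ is
\begin{equation}\label{eq:affine}
Y^0(n)+\mathcal R_n .
\end{equation}
The spaces $\mathcal R_n$ increase with $n$, because the control may be zero
during the first period. Hence the distance from $Y_1$ to the set
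\eqref{eq:affine} tends to zero.
\end{proof}

\subsection{Scalar solutions generated by an attracting cycle}
\begin{proposition}[An entire family of order zero]\label{prop:family}
Suppose that $\tau$ is real analytic and that $g$ has an attracting cycle. Let
$p$ be real analytic, $1$-periodic and nowhere zero. There is a continuous
function $z(t,\mu)$ on $\R\times\mathbb C$, entire in $\mu$ and real for real
$\mu$, such that
\begin{gather}
Lz:=z'+\mu z-p\,(z\circ\gamma)=0\qquad\text{for }t>0,\label{eq:family}\\
\sup_{t\in\R}|z(t,\mu)|\le\exp\bigl(C\log^3(2+|\mu|)\bigr),\label{eq:order}
\end{gather}
and $z(t,0)\ne0$ for some $t>0$. Here primes and compositions refer to $t$.
\end{proposition}
\begin{proof}
We solve the equation approximately in shrinking neighborhoods of the cycle.
We then cancel each error by changing the past of the solution, which requires
only differentiation. The decay gained in the first operation exceeds the cost
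of the second.

\medskip
\noindent\textbf{Step A: Neighborhoods of the cycle.}
Since $\phi(t)=-g(-t)$, there are an orbit $t_k=\phi^k(t_0)$, periodic modulo
$1$, and a number $\alpha>0$ such that $(\phi^k)'(t_0)\asymp e^{-\alpha k}$
for $k\in\mathbb Z$. After an integer translation we may assume $t_1<0$.

There is $r_*>0$ such that, uniformly in $k\in\mathbb Z$ and $l\ge0$,
\begin{equation}\label{eq:distortion}
|s-t_k|\le r_*e^{-\alpha l}\quad\Longrightarrow\quad
(\gamma^i)'(s)\asymp e^{\alpha i}\quad(0\le i\le l).
\end{equation}
Indeed, suppose that $(\gamma^j)'(s)/(\gamma^j)'(t_k)\in[\frac12,2]$ for all
such $s$ and all $j<i$. Then
$\sum_{j<i}|\gamma^j(s)-t_{k-j}|\le Cr_*$. Since $\log\gamma'$ is Lipschitz,
the same inclusion holds for $j=i$ if $r_*$ is small.

Put $\lambda=\log\max\phi'\ge0$, and fix $\beta\in(0,1)$ so small that
\begin{equation}\label{eq:margin}
4\delta:=\alpha(1-\beta)-\alpha(1-\beta)^2-\lambda\beta^2
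=\beta\bigl(\alpha(1-\beta)-\lambda\beta\bigr)>0 .
\end{equation}
For $k\ge0$ define
\[
r_k=r\,(\phi^k)'(t_0)\,e^{\alpha\beta k},\qquad U_k=[t_k-r_k,t_k+r_k],
\]
and let $\vartheta=e^{-\alpha\beta/2}$. Note that
$\phi'(t_{k-1})r_{k-1}=\vartheta^2r_k$. We can therefore fix $r>0$ so small
that
\[
r_k<\frac{\tau_*}2,\qquad r_k\le r_*e^{-\alpha(1-\beta)k},\qquad
\phi(U_k)\subset\{|t-t_{k+1}|\le\vartheta r_{k+1}\}
\]
for all $k\ge0$. In particular $U_k\subset(t_{k-1},t_{k+1})$. From now on,
constants may depend on $r$ and $\beta$, but not on $k$ or $\mu$. Thus
$r_k\asymp e^{-\alpha(1-\beta)k}$, and
\begin{equation}\label{eq:G}
G(\mu):=\prod_{k\ge1}(1+|\mu|r_k)^k\le\exp\bigl(C\log^3(2+|\mu|)\bigr).
\end{equation}
To see this, note that $|\mu|r_k\ge1$ only for $k\le C\log(2+|\mu|)$, and use
$\log(1+|\mu|r_k)\le|\mu|r_k$ for larger $k$.

\medskip
\noindent\textbf{Step B: The forward approximation.}
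Let $\zeta_k(t)=\zeta((t-t_k)/r_k)$, with $\zeta$ as in \eqref{eq:cutoff}, and
let $Vf(t)=\int_{-\infty}^tf$. Starting from $z_0=\zeta_0$, define for $k\ge1$
\[
f_k=p\,(z_{k-1}\circ\gamma),\qquad
v_k=\sum_{j=0}^{k-1}(-\mu)^jV^{j+1}f_k,\qquad z_k=\zeta_kv_k .
\]
These functions are smooth in $t$ and polynomial in $\mu$. The function $f_k$
is supported in $\{|t-t_k|\le\vartheta r_k\}$, where $\zeta_k=1$. Hence
\begin{equation}\label{eq:error}
Lz_k=f_k-f_{k+1}+E_k,\qquad E_k=\zeta_k'v_k-\zeta_k(-\mu)^kV^kf_k .
\end{equation}
On $U_k$ we have $|V^jf_k|\le(2r_k)^j\sup|f_k|/j!\le Cr_k^j\sup|f_k|$.
Therefore $\sup|z_k|\le Cr_k(1+|\mu|r_k)^k\sup|z_{k-1}|$, and
\begin{equation}\label{eq:forward}
\sup|z_k|\le C^ke^{-\alpha(1-\beta)k^2/2}\prod_{l=1}^k(1+|\mu|r_l)^l .
\end{equation}

The derivatives of $E_k$ up to order $k$ involve no derivative of $f_k$.
Indeed, $\partial_t^iV^kf_k=V^{k-i}f_k$ for $i\le k$. Moreover, $f_k$ vanishes
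near any point where a derivative of $\zeta_k$ is nonzero, so at such a point
$\partial_t^iV^{j+1}f_k$ is either $V^{j+1-i}f_k$ or zero. Leibniz' rule,
\eqref{eq:cutoff}, and \eqref{eq:forward} for $z_{k-1}$ now give
\begin{equation}\label{eq:Ek}
r_k^i\,|\partial_t^iE_k|\le
Q_k:=e^{Ck\log(k+1)}e^{-\alpha(1-\beta)k^2/2}\,G(\mu),\qquad0\le i\le k .
\end{equation}

\medskip
\noindent\textbf{Step C: Moving the errors into the history.}
For $k\ge1$ define
\begin{equation}\label{eq:back}
R_{k,1}=\frac{E_k}p\circ\phi,\qquad
R_{k,i+1}=\frac{R_{k,i}'+\mu R_{k,i}}p\circ\phi\quad(1\le i<k).
\end{equation}
The function $R_{k,i}$ is supported in $\gamma^i(U_k)$. In particular,
$R_{k,k}$ is supported in $(t_{-1},t_1)\subset(-\infty,0)$. Telescoping gives
\begin{equation}\label{eq:telescope}
L\sum_{i=1}^kR_{k,i}=-E_k+R_{k,k}'+\mu R_{k,k}=-E_k\qquad\text{for }t>0 .
\end{equation}
We claim that
\begin{equation}\label{eq:Rki}
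\sup|R_{k,i}|\le Ce^{-\delta k^2}(1+|\mu|)^kG(\mu),\qquad1\le i\le k .
\end{equation}

Fix $s_0\in U_k$. Put $s_i=\gamma^i(s_0)$ and $l=\lfloor(1-\beta)k\rfloor$,
and define the scales
\[
\sigma_i=r_k\,(\gamma^i)'(s_0)\quad(0\le i\le l),\qquad
\sigma_i=\sigma_l\,e^{-\lambda(i-l)}\quad(l<i\le k).
\]
In both ranges, $\phi'(s_{i+1})\sigma_{i+1}\le\sigma_i$. By
\eqref{eq:distortion}, $\sigma_i\asymp e^{-\alpha(l-i)}$ for $i\le l$, and
$\sigma_i\asymp e^{-\lambda(i-l)}$ for $i>l$. Hence $\sigma_i\le C$ and
\begin{equation}\label{eq:cost}
\prod_{i=0}^k\sigma_i^{-1}\le
C^k\exp\Bigl(\bigl(\alpha(1-\beta)^2+\lambda\beta^2\bigr)\frac{k^2}2\Bigr).
\end{equation}

The functions $\phi$ and $1/p$ are holomorphic in a strip around $\R$, in
which $\phi''$ and $1/p$ are bounded. Let $\theta=k/(k+1)$, and let $D_i$ be
the complex disc with center $s_i$ and radius
\[
\ell_i=\kappa k^{-1}\theta^{2i}\sigma_i,\qquad0\le i\le k .
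\]
If $\kappa\in(0,1)$ is a small enough constant, these discs lie in the strip,
and for $s\in D_{i+1}$,
\[
|\phi(s)-s_i|\le\phi'(s_{i+1})\,\ell_{i+1}(1+C\ell_{i+1})
\le\theta^2\ell_i(1+1/k)=\theta\ell_i .
\]
The value $R_{k,i}(s_i)$ depends only on the derivatives of $E_k$ of order
less than $i$ at $s_0$. So it does not change if, in \eqref{eq:back}, we
replace $E_k$ by its Taylor polynomial of degree $k$ at $s_0$. By
\eqref{eq:Ek} and $\ell_0\le r_k$, this polynomial is bounded by $eQ_k$ on
$D_0$. The resulting functions $\widetilde R_i$ are holomorphic on $D_i$, and
$|\widetilde R_1|\le CQ_k$. Since $\theta^{2i}\ge e^{-2}$, Cauchy's inequality
gives
\[
\sup_{D_{i+1}}|\widetilde R_{i+1}|
\le C\Bigl(\frac{k+1}{\ell_i}+|\mu|\Bigr)\sup_{D_i}|\widetilde R_i|
\le\frac{Ck^2(1+|\mu|)}{\sigma_i}\sup_{D_i}|\widetilde R_i| .
\]
We may assume that the last fraction is at least $1$ for every $i$. Combining
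these inequalities with \eqref{eq:cost}, \eqref{eq:Ek} and \eqref{eq:margin},
we obtain
\[
|R_{k,i}(s_i)|\le e^{Ck\log(k+1)}e^{-2\delta k^2}(1+|\mu|)^kG(\mu).
\]
As $s_0\in U_k$ was arbitrary, \eqref{eq:Rki} follows.

\medskip
\noindent\textbf{Step D: Summation.}
Set
\[
z=z_0+\sum_{k\ge1}\Bigl(z_k+\sum_{i=1}^kR_{k,i}\Bigr).
\]
By \eqref{eq:forward} and \eqref{eq:Rki}, the series converges uniformly for
$t\in\R$ and bounded $\mu$. The bound \eqref{eq:order} follows from
\eqref{eq:G} and from
$\sum_kke^{-\delta k^2}(1+|\mu|)^k\le\exp(C\log^2(2+|\mu|))$. For $t>0$ we
have $Lz_0=-f_1$. By \eqref{eq:error} and \eqref{eq:telescope}, $L$ therefore
maps the $K$th partial sum to $-f_{K+1}$ on $(0,\infty)$. This tends to zero
uniformly, which proves \eqref{eq:family}.

Finally, let $\mu=0$. Then $E_k=\zeta_k'Vf_k$ vanishes near every point of the
orbit $\{t_j\}_{j\in\mathbb Z}$, and so does each $R_{k,i}$. Hence
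$z(t_k,0)=z_k(t_k)=\int_{-\infty}^{t_k}f_k$ for $k\ge1$. By induction, $z_k$
has constant sign and $z_k(t_k)\ne0$. It remains to take $k$ with $t_k>0$.
\end{proof}

\subsection{Proof of the lack of controllability}
\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Apply Proposition~\ref{prop:family} with $p=p_{\mu_1}$, which is real
analytic, and write $z(t,\mu)=\sum_j\mathfrak z_j(t)\mu^j$. Cauchy's
inequality on the circle $|\mu|=j^5$ gives
\[
\sup_t|\mathfrak z_j(t)|\le j^{-5j}\exp\bigl(C\log^3(2+j^5)\bigr),\qquad
j\ge1 .
\]
With $\chi$ as in Lemma~\ref{lem:operator}(c), the series
\[
w(t)=e^{-\mu_1t}\sum_{j\ge0}\mathfrak z_j(t)\,\A_0^j\chi
\]
thus converges in $D(\A)$, locally uniformly in $t$. Every term is supported
in the support of $\chi$, so $w$ vanishes outside $B$ at all times. The
Fourier coefficients are
\[
\langle w(t),e_m\rangle=e^{-\mu_1t}z(t,\mu_m-\mu_1)\langle\chi,e_m\rangle .
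\]
By \eqref{eq:family}, $w$ solves \eqref{eq:adjoint}. The coefficient with
$m=1$ is nonzero at some $t>0$, so $Z_w\ne0$. By
Proposition~\ref{prop:duality}, $Z_w\perp\mathcal R$.

Taking infinitely many disjoint intervals $B$, we see that $\mathcal R^\perp$
has infinite dimension. The last assertion follows from \eqref{eq:affine},
which did not use minimality.
\end{proof}

\begin{remark}[No fixed time suffices]\label{rem:finite}
If $\tau$ and $c$ are $C^\infty$, then $\mathcal R_n$ is not dense, whatever
the dynamics of $g$. Choose $k$ with $T_{k-1}\ge n$ and a nonzero function
$R_0\in C_c^\infty(T_{k-1},T_k)$. With $p=p_{\mu_1}$, define
$R_{i+1}=((R_i'+\mu R_i)/p)\circ\phi$. Then $z=R_0+\dots+R_k$ is polynomial in
$\mu$ and satisfies $Lz=0$ on $(0,n)$. Its history $R_k$ is nonzero for
$\mu=0$. Hence $w(t)=e^{-\mu_1t}z(t,\A_0)\chi$ solves \eqref{eq:adjoint} on
$(0,n)$ with nonzero data, and it vanishes on $\omega$ if
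$B\cap\omega=\emptyset$. Proposition~\ref{prop:duality} gives the claim.
\end{remark}

\begin{remark}[Higher dimensions]
About the self-adjoint operator $\A$, this section uses only
Lemma~\ref{lem:operator} and locality. These hold, with balls in place of
intervals, for the Dirichlet operator $-\Delta-b$ on a bounded connected open
subset of a Euclidean space, with $b$ bounded. Part (b) then follows from
unique continuation. Theorems~\ref{thm:positive} and~\ref{thm:negative}
therefore hold for that operator too, for any nonempty open control region
that is not dense.
\end{remark}

\section{Boundary control by extension}\label{sec:boundary}
Fix $\xi\in C^\infty([0,1])$ with $\xi=0$ on $[0,\frac12]$ and $\xi=1$ on
$[\frac34,1]$. A \emph{finite-energy solution} of \eqref{sys:boundary} on
$(0,T)$ is a function $y\in C([0,T];L^2(0,1))$, with the prescribed initial
value and history, such that $y-\xi v\in L^2(0,T;H_a^1)$ and the equation
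holds weakly against test functions in $H_a^1$. Such a solution is unique. The
admissible controls are the $v\in L^2(0,T)$ for which it exists.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Suppose first that $g$ is minimal. As in \cite{AFM}, we enlarge the spatial
interval. On $(1,2)$, extend $a$ by $a(1)$ and extend $b$, $Y_0$ and $Y_1$ by
zero. Impose a Dirichlet condition at $x=2$, and choose a control interval
compactly contained in $(1,2)$. The proofs of
Lemma~\ref{lem:operator}(a) and~(b) apply to the extended operator, and hence
so does the proof of Theorem~\ref{thm:positive}. We obtain controlled
solutions $\widetilde y_n$ on $(0,n)\times(0,2)$ whose states at time $n$
converge to the extended target. The energy bound and the trace theorem near
$x=1$ give $v_n=\widetilde y_n(\cdot,1)\in L^2(0,n)$. The restriction of
$\widetilde y_n$ to $0<x<1$ is the finite-energy solution of
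\eqref{sys:boundary} with control $v_n$, and its state at time $n$ converges
to $Y_1$.

Now make the assumptions of Theorem~\ref{thm:negative}, and let $y$ be a
finite-energy solution starting from zero. Then $(1-\xi)y$ solves
\eqref{sys:internal} with $\omega=(\frac12,\frac34)$ and the square integrable
control
\[
u=2a\xi'y_x+(a\xi')'y .
\]
The two solutions coincide for $x<\frac12$. Thus $Y(n)$ is orthogonal to every
element given by Theorem~\ref{thm:negative} for an interval
$B\Subset(0,\frac12)$. These elements span a space of infinite dimension.
\end{proof}

\section{Conclusion}
Under Hypothesis~\ref{hyp:delay}, the large-time approximate controllability
of the complete state is sensitive to the dynamics of the delay map on the
circle. It holds when that map is minimal, because scalar small solutions then
cannot exist. For analytic $\tau$ and $c$ it fails when the map has an
attracting cycle, because adjoint solutions can then stay in an arbitrarily
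short spatial interval forever.

We have not treated rational rotation numbers without a hyperbolic attracting
cycle, which account for the countable exceptional set in
Corollary~\ref{cor:sine}. Nor have we treated nonminimal delay maps when
$\tau$ or $c$ is not analytic. Finally, the proofs separate the variables, so
they do not cover the general coefficients $b(t,x)$ and $c(t,x)$ of
\cite{AFM}.

\end{document}
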